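# Believe What You Can:

Claude

*Autonomous unpublished manuscript*

# Belief Databases with Arbitrary KD45 Annotations

## ABSTRACT

In a belief database, each user is taken to believe each statement unless this causes a contradiction, and the same default applies again to the beliefs it produces. Gatterbauer, Balazinska, Khoussainova and Suciu showed that the resulting infinite theory is described by a finite *canonical Kripke structure*, provided that every annotation is a nested belief in a single tuple or its negation. We allow arbitrary formulas of the propositional multi-agent belief logic KD45, including disjunctions, doubts, and rules that connect different users.

Defaults can now compete with each other. If ties are broken by a fixed order of the statements and users, we prove that every consistent finite database still has a finite, computable canonical Kripke structure. Its number of states is linear in the number of users and the total length of the annotated paths, and doubly exponential in the length of the distinct formulas used. With three or more users, doubly exponential size is unavoidable and entailment is 2EXPTIME-complete. If ties are left open and one reasons over all extensions of the default, entailment is decidable for two users and *undecidable* for three. Even then, every answer given by some extension is given by a finitely representable one.

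## 1. INTRODUCTION

People who curate data together disagree about the data, and about what the others think of it. The *belief databases* of Gatterbauer et al. [11] store such disagreements as statements like "Bob believes that Alice believes tuple $t$". Nobody has to record agreement, because of the *message board assumption*: from a statement $\varphi$, conclude "user $i$ believes $\varphi$" whenever this is consistent. The rule applies to its own conclusions, so it makes each statement common belief by default. The main theorem of [11] represents the infinite result by a finite Kripke structure, on which queries can then be run.

That theorem covers a very small language. A user cannot say that a bird was a crow *or* a raven, that she is *unsure* about a sighting, or that she accepts it *if* an expert does. The restriction is presented in [11, Sect. 3.4] as a compromise between expressiveness and tractability. This paper determines what happens without it.

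There is good reason to expect that nothing finite survives. Logical inference relates a belief path $w$ to its extensions $wi$ on the right. The default relates $w$ to its extensions $iw$ on the left. The two directions together define a grid, which puts the problem outside the usual tree automata methods [20]. In the language of [11], no inference passes from one path to another, so the difficulty does not arise.

The outcome depends on how the default is read. Two definitions are given in [11], one by rounds and one by the extensions of a default theory, and they agree on the original language. We show that their generalizations lie on opposite sides of decidability. Throughout, annotations contain no quantifiers or common belief operators. As in [11], the default applies to statements and not to their logical consequences.

The contributions are these:

- We extend both definitions to arbitrary KD45 annotations, breaking ties within a round by a fixed order (Sect. 2 and 3).
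- We prove that the theory defined by rounds always has a finite, computable canonical Kripke structure (Sect. 4).
- We show that its entailment problem is 2EXPTIME-complete for three or more users. It is polynomial when the query formula and the formulas used on each topic are bounded (Sect. 5).
- We show that reasoning over all extensions has a finite model property, is decidable for two users, and is undecidable for three or more (Sect. 6).

Related work (Sect. 7) and conclusions (Sect. 8) follow. The proofs are in Appendix B.

## 2. MOTIVATING APPLICATION

We borrow the wildlife scenario of [11]. Alice, Bob and Carol are users 1, 2 and 3, and $\Box_i\varphi$ says that user $i$ believes $\varphi$. Tuple $t$ records an eagle sighting.

**Competing defaults.** The database contains $t$, and a curator notes that Alice and Bob were not both convinced:

$$t,\qquad \neg(\Box_1t\wedge\Box_2t).$$

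The default offers $\Box_1t$ and $\Box_2t$. Each is consistent with the database, but the two together are not. A system must either break the tie or consider both outcomes.

**Exceptions that travel.** Now let tuple $p$ say that the photograph of the eagle is forged. A forgery would refute the sighting, and it would be known to Bob and Carol, who took the picture. Alice believes in the forgery:

$$p\to(\neg t\wedge\Box_2p\wedge\Box_3p),\qquad t,\qquad \Box_1p.$$

Give the rule priority over $t$. Then Bob and Carol commonly believe $t$, whereas Alice believes that they commonly believe $\neg t$. The tuple $t$ is believed along exactly those paths that avoid Alice. In particular, the paths $(23)^j$ and $1(23)^j$ disagree on $t$ for every $j$.

In the structure of [11], the state reached by a path depends only on a suffix of bounded length. No structure of that kind represents this database.

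## 3. FORMAL SETUP

### 3.1 Formulas and models

Let $U=\{1,\dots,m\}$, $m\ge2$, be the users. Every tuple has a key. A database instance is *legal* if no two of its tuples share a key. *Formulas* are given by

$$\varphi::=t\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi,$$

where $t$ is a ground tuple. The other connectives and $\Diamond_i=\neg\Box_i\neg$ are abbreviations. Tuples and users count as single symbols.

DEFINITION 1 (MODEL). *A model is a set of points with a distinguished root. Each point $x$ has a legal instance and, for each user $i$, a nonempty set $R_i(x)$ of $i$-successors. We require $R_i(y)=R_i(x)$ whenever $y\in R_i(x)$. A tuple holds at $x$ if it is in the instance of $x$, and $\Box_i\varphi$ holds at $x$ if $\varphi$ holds throughout $R_i(x)$.*

This is the logic KD45. A set of formulas is *consistent* if it holds at the root of some model, and $\models$ denotes consequence at the root. The logic is compact, since it translates into first-order logic. Satisfiability is in PSPACE [13]. Keys do not affect this bound: if $t_1,t_2,\dots$ share a key, substitute $t_j\wedge\bigwedge_{l<j}\neg t_l$ for $t_j$ and drop the constraint.

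A *path* is a word over $U$ with no two equal adjacent letters. For $w=i_1\cdots i_l$, put $\Box_w=\Box_{i_1}\cdots\Box_{i_l}$, and define $\Diamond_w$ likewise. If $w\neq\varepsilon$, then $w^-$ is $w$ without its first letter.

A *path model* has the paths as its points and $\varepsilon$ as its root. The only $i$-successor of $w$ is $w$ itself if $w$ ends in $i$, and $wi$ otherwise.

### 3.2 Belief databases

DEFINITION 2 (BELIEF DATABASE). *A belief database is a consistent finite list $D=(\Box_{v_1}\varphi_1,\dots,\Box_{v_n}\varphi_n)$ of statements. Each $v_k$ is a path. Each body $\varphi_k$ is an arbitrary formula.*

An *item* is a pair $(w,k)$ of a path and an index $1\le k\le n$. It stands for the formula $\Box_w\varphi_k$. The items $(v_k,k)$ are *explicit*. If $w\ne\varepsilon$, the *parent* of $(w,k)$ is $(w^-,k)$. A set of items is *grounded* if it contains the explicit items and each of its other members has a parent in the set.

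The *round* of $(w,k)$ is $|w|-|v_k|$. We order items by round, then by $k$, then lexicographically by $w$. This order $\prec$ has type $\omega$ and puts parents before their children. Whenever $uw$ and $uw'$ are paths,

$$(w,k)\prec(w',k')\iff(uw,k)\prec(uw',k').\tag{1}$$

DEFINITION 3 (THEORY AND EXTENSIONS). *(1) Start with the explicit items and scan all other items in the order $\prec$. Add an item if its parent is present and the result is consistent. The final set is the theory $\bar D$. We write $D\models\psi$ for $\bar D\models\psi$.*

*(2) An extension of $D$ is a maximal consistent grounded set of items.*

By compactness, $\bar D$ is an extension. Starting the scan from any consistent grounded set shows that every such set lies in an extension.

### 3.3 Discussion

Definition 9 of [11] adds, all at once, those candidates of a round that are individually consistent with the earlier rounds. Whenever this preserves consistency, our scan adds exactly the same statements.

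This is always the case when each body is $t$ or $\neg t$, by [11, Lemma 11]. For such bodies, path models show that our notion of consistency is the one used there. So Def. 3(1) agrees with the original semantics on the original language. Definition 3(2) is the default-logic reading of [11, Def. 19], applied to our larger language.

## 4. CANONICAL KRIPKE STRUCTURE

Fix $D$ and a query formula. Let $\Sigma$ consist of all subformulas of the query and the bodies. Let $s$ be the total length of the query and the *distinct* bodies. The paths $v_k$ do not contribute to $s$.

The *type* of a point is the set of formulas of $\Sigma$ true there. Let $\mathit{Tp}$ be the set of types that occur in models, and let $N=|\mathit{Tp}|\le2^s$. For a set $X$ of items and a word $u$, define

$$\begin{aligned}
X(u)&=\{k\mid(u,k)\in X\},\\
X/u&=\{(w,k)\mid(uw,k)\in X\},\\
val(X)&=\{\text{types of the roots of models of }X\}.
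\end{aligned}$$

We call $X/u$ a *residual* and $val(X)$ the *value* of $X$. Smaller sets have larger values, and $val(\emptyset)=\mathit{Tp}$. A set is *regular* if it has finitely many residuals. Equivalently, a finite automaton computes $X(u)$ from $u$.

We write $X[u\leftarrow Y]$ for the result of replacing the residual at $u$ by $Y$. We write $X_{<h}$ for the items of $X$ whose paths are shorter than $h$.

An *$i$-cluster* for a type $\tau$ is a nonempty set $S\subseteq\mathit{Tp}$ such that, for all $\Box_i\chi\in\Sigma$ and all $\sigma\in S\cup\{\tau\}$,

$$\Box_i\chi\in\sigma\iff\chi\text{ belongs to every member of }S.$$

Let $G_i(c)$ be the set of types that have an $i$-cluster contained in $c$. For a set $e$ of indices, put

$$F(e,c_1,\dots,c_m)=\{\tau\mid\varphi_k\in\tau\text{ for all }k\in e\}\cap\bigcap_iG_i(c_i).$$

The function $F$ is monotone in each $c_i$.

LEMMA 4 (COMPOSITION). *For every set $X$ of items:*

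*(1) $val(X)=F(X(\varepsilon),val(X/1),\dots,val(X/m))$.*

*(2) If $X$ is consistent and $val(Y)\supseteq val(X/u)$, then $X[u\leftarrow Y]$ is consistent, provided its words are paths.*

*(3) $val(X)=val(X_{<h})$ for all large $h$.*

Values alone do not yield a finite structure, since different residuals can have the same value. The next lemma supplies what is missing.

Say that a set of items is *greater* than another if it contains the $\prec$-least item on which they differ. Let $States(D)$ consist of the prefixes of the $v_k$ and all paths of length at most 1.

LEMMA 5 (OPTIMALITY). *For every path $u\notin States(D)$, the residual $\bar D/u$ is the greatest subset $Y$ of $\bar D/u^-$ with $val(Y)\supseteq val(\bar D/u)$.*

Thus the residual at $u$ is determined by the residual at $u^-$ and one finite value. As a path grows to the left outside $States(D)$, its value can only increase, and its residual changes only when the value does. A chain of at most $N$ values therefore describes the whole history.

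Let the *belief world* $W(u)$ be the set of types of the points reached along $u$ in models of $\bar D$.

DEFINITION 6 (CANONICAL KRIPKE STRUCTURE). *The states of $K(D)$ are the triples*

$$q(u)=(\text{last user of }u,\ \bar D/u,\ W(u))$$

*for paths $u$. The root is $q(\varepsilon)$. There is an $i$-edge from $q(u)$ to $q(ui)$ whenever $ui$ is a path. We write $K(D)\models\Box_w\psi$ if $\psi$ belongs to every type in the belief world of every state reached along $w$.*

THEOREM 7 (CANONICAL KRIPKE STRUCTURE). *For every belief database $D$:*

*(1) $K(D)$ is deterministic. For all paths $w$ and all $\psi\in\Sigma$, we have $D\models\Box_w\psi$ iff $K(D)\models\Box_w\psi$.*

*(2) $K(D)$ has at most $|States(D)|\cdot(2N+2)^N$ states.*

*(3) $K(D)$ can be computed in time $(\|D\|+m)^{O(1)}\cdot2^{2^{O(s)}}$, where $\|D\|$ is the length of $D$.*

Questions about infinitely many paths now become graph queries. For example, a group commonly believes $\psi$ iff $\psi$ holds in all states reachable from the root by a nonempty path over that group.

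## 5. COMPLEXITY

### 5.1 Data complexity

Link two statements if their bodies mention a common key. We call the connected components *topics*. Different topics do not interact.

COROLLARY 8 (BOUNDED TOPICS). *Fix a constant $\beta$. Suppose that the distinct bodies of each topic have total length at most $\beta$, and that $|\psi|\le\beta$. Then $D\models\Box_w\psi$ is decidable in time polynomial in $\|D\|$, $m$ and $|w|$.*

The numbers of users, topics and annotations per topic are unrestricted, as are the lengths of the annotated paths.

### 5.2 Combined complexity

THEOREM 9 (COMBINED COMPLEXITY). *Fix $m\ge3$.*

*(1) Deciding $D\models\psi$ is 2EXPTIME-complete.*

*(2) For every $\ell\ge1$ there are a database and a propositional formula $\psi$, both of size polynomial in $\ell$, such that every rooted Kripke structure that answers all queries $\Box_w\psi$ correctly has at least $2^{2^{\ell-1}}$ states.*

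For comparison, KD45 with an ordinary common belief operator is EXPTIME-complete [13]. Common belief by default is exponentially harder.

## 6. REASONING OVER ALL EXTENSIONS

One may prefer not to break ties. A formula is a *credulous* consequence of $D$ if some extension entails it, and a *skeptical* consequence if all extensions do. Skeptical consequence quantifies over arbitrary infinite sets of items. We show that the regular ones suffice.

THEOREM 10 (FINITE WITNESSES). *For every extension $E$ of $D$ there is a regular extension $E'$ with $val(E')=val(E)$. In particular, $E$ and $E'$ entail the same formulas of $\Sigma$.*

THEOREM 11 (TWO VERSUS THREE USERS). *(1) For $m=2$, every extension is regular, and both consequence problems are decidable.*

*(2) For each $m\ge3$, credulous consequence is $\Sigma^0_1$-complete and skeptical consequence is $\Pi^0_1$-complete. Hardness holds for databases that consist of six tuples and one conjunction of modal Horn clauses.*

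Hence, with three users, the size of the witnesses in Theorem 10 has no computable bound. This contrasts with the explicit bound for the particular extension $\bar D$.

## 7. RELATED WORK

The closest work is [11], from which we take the model, the default, and the goal of a canonical structure. Its construction is essentially the Aho–Corasick automaton [1] of the annotated paths. Our proof of Theorem 10 starts from an infinite version of that automaton. Later work on *trust mappings* [12] resolves conflicts between users without nested beliefs. *Proper epistemic knowledge bases* [15] obtain efficient nested reasoning by excluding disjunction, and have no default.

Ascribing *nested beliefs by default* is an old idea in the study of communication [3, 19]; see [23] for a recent discussion. Multi-agent nonmonotonic logics include those of minimal belief [22], distributed autoepistemic reasoning [9], and only knowing with common knowledge [4, 8]. We are not aware of an earlier finite representation theorem or decidability classification for the message board default over arbitrary epistemic formulas.

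In *default logic* [21], selecting an extension by priorities is standard [5, 6], and our scan is an instance of that method. What is new is that this infinite scan has a regular result. Baader and Hollunder [2] proved open defaults undecidable over a description logic with attribute agreements, using Skolemization. Theorem 11 needs only propositional modal formulas and one fixed default schema.

Several *techniques* are borrowed. Types and clusters are standard in epistemic logic [13], and the formula that generates all tape addresses goes back to Ladner [14]. The nested kinds in Appendix B.6 resemble the knowledge trees of van der Meyden [16]. Ehlers and Finkbeiner [10] showed that synthesis can become undecidable when processes must share one implementation. Groundedness has a similar effect in Appendix B.7, although the reduction is different.

## 8. CONCLUSIONS

The canonical Kripke structure does not depend on restricting annotations to single tuples. It exists for all propositional KD45 annotations once ties are broken in a fixed order. With three or more users, replacing that order by a quantifier over all extensions makes querying undecidable. Annotations with quantifiers or common belief operators remain to be studied.

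# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $m$, $n$ | numbers of users and statements |
| $d$ | greatest length of an annotated path, taken to be at least 1 |
| $u^-$ | $u$ without its first letter |
| $(w,k)$ | item standing for $\Box_w\varphi_k$, also written $(w,\varphi_k)$ |
| $X(u)$, $X/u$ | indices at $u$; residual at $u$ |
| $\mathit{Tp}$, $N$ | set and number of types |
| $val(X)$ | root types of the models of $X$ |
| $\bar D$, $E$ | the theory; an arbitrary extension |
| $a$, $b$ | the paths $21$ and $31$, used as letters in B.5 and B.7 |

## B. PROOFS

### B.1 Proof of Lemma 4

(1) Let the root of a model of $X$ have type $\tau$. Then $\tau$ contains $\varphi_k$ for all $k\in X(\varepsilon)$. Each $i$-successor of the root satisfies $X/i$ and has the same $i$-successors as the root. The types of these successors therefore form an $i$-cluster for $\tau$ inside $val(X/i)$.

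Conversely, let $\tau$ belong to the right-hand side, with clusters $S_i\subseteq val(X/i)$. For each $i$ and $\sigma\in S_i$, take a separate model of $X/i$ whose root $x_{i,\sigma}$ has type $\sigma$. Add the following points to their disjoint union:

- a point $y_{i,\sigma}$ with the same instance as $x_{i,\sigma}$ and the same $j$-successors for all $j\neq i$;
- a root $y$ with the instance of some point of type $\tau$.

Set $R_i(y)=R_i(y_{i,\sigma})=\{y_{i,\sigma'}\mid\sigma'\in S_i\}$. The result is a model, and truth at the old points is unchanged.

By induction on formulas, $y_{i,\sigma}$ has type $\sigma$ and $y$ has type $\tau$. For $\Box_j$ at $y_{i,\sigma}$ with $j\ne i$, this holds because the successors are those of $x_{i,\sigma}$. The other modal cases follow from the cluster condition. Hence the items of $X$ with paths of length at most 1 hold at $y$. For a longer path $iw$, the word $w$ does not begin with $i$. It therefore reaches the same points from $y_{i,\sigma}$ as from $x_{i,\sigma}$, and the items at $iw$ hold too.

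(2) Apply (1) and the monotonicity of $F$ at the proper prefixes of $u$, from the longest to the shortest. This gives $val(X[u\leftarrow Y])\supseteq val(X)\neq\emptyset$.

(3) The sets $val(X_{<h})$ are finite and decreasing. A type is described by one formula, so by compactness their intersection is $val(X)$. □

### B.2 Proof of Lemma 5

No explicit item has a path that begins with $u$. Groundedness therefore gives $\bar D/u\subseteq\bar D/u^-$, so $\bar D/u$ is one of the competing sets.

Suppose that a competitor $Y$ is greater, and let $(w,k)\in Y\setminus(\bar D/u)$ be the least item on which they differ. The item $(uw,k)$ was rejected although its parent $(u^-w,k)$ is in $\bar D$. It was thus inconsistent with the set $Z$ that had been accepted when it was scanned.

The paths $u$ and $u^-$ end in the same user, so all words of $\bar D[u\leftarrow Y]$ are paths. This set is consistent by Lemma 4(2). It contains $(uw,k)$, and it contains the members of $Z$ whose paths do not begin with $u$. Every other member $(uw',k')$ of $Z$ is not explicit and so precedes $(uw,k)$. By (1), $(w',k')\prec(w,k)$, and hence $(w',k')\in Y$. Thus $Z\cup\{(uw,k)\}\subseteq\bar D[u\leftarrow Y]$, a contradiction. □

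### B.3 Proof of Theorem 7

(1) Let $X$ be a set of items and $u=i_1\cdots i_l$ a path with $l\ge1$. We claim that the following are equivalent:

- Some model of $X$ has root type $\tau_0$ and reaches a point of type $\tau_l$ along $u$.
- We have $\tau_0\in val(X)$, and there are $\tau_1,\dots,\tau_{l-1}$ such that each $\tau_j$, $1\le j\le l$, lies in an $i_j$-cluster for $\tau_{j-1}$ contained in $val(X/i_1\cdots i_j)$.

Given a model, read the types and clusters off a walk to the point. For the converse, use induction on $l$ and the construction of B.1. Take for $S_{i_1}$ the given cluster containing $\tau_1$. If $l=1$, then $y_{i_1,\tau_1}$ is the required point. If $l>1$, use for $(i_1,\tau_1)$ the model of $X/i_1$ supplied by induction. The word $i_2\cdots i_l$ reaches the same points from $y_{i_1,\tau_1}$ as from $x_{i_1,\tau_1}$.

It follows that $W(\varepsilon)=val(\bar D)$ and

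$$W(ui)=\bigcup\{S\subseteq val(\bar D/ui)\mid S\text{ is an }i\text{-cluster for some }\tau\in W(u)\}.\tag{2}$$

So $q(u)$ and $i$ determine $q(ui)$, and a path $w$ leads only to $q(w)$. By the definition of $W$, we have $D\models\Box_w\psi$ iff $\psi$ belongs to all types in $W(w)$.

(2) Given a path $u$, let $u_0$ be its longest suffix in $States(D)$. Let $u_1,\dots,u_l=u$ be the longer suffixes in order of length, and put $c_j=val(\bar D/u_j)$. The residuals $\bar D/u_j$ decrease, so $\emptyset\ne c_0\subseteq\dots\subseteq c_l$.

By Lemma 5, $\bar D/u_j$ is determined by $\bar D/u_{j-1}$ and $c_j$. If $c_j=c_{j-1}$, then $\bar D/u_{j-1}$ itself competes, so the two residuals are equal. Hence $\bar D/u$ is determined by $u_0$ and the chain of *distinct* values among the $c_j$.

This chain has at most $N$ members. It is specified by naming, for each type, the position of the first member that contains it, if there is one. So there are at most $(N+1)^N$ chains. Finally, $u_0$ determines the last user of $u$, and there are at most $2^N$ choices for $W(u)$.

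(3) By (2), $\bar D$ has at most $B=|States(D)|(N+1)^N+1$ residuals over all words. The extra one is the empty residual at words that are not paths. We first compute $\mathit{Tp}$ by $2^s$ satisfiability tests. The remaining steps take time polynomial in $B$, $\|D\|$ and $m$.

(3a) *Representation.* We store finite sets of items as nodes of an acyclic automaton. The node of $X$ has label $X(\varepsilon)$ and an $i$-edge to the node of $X/i$.

Two nodes can be compared in polynomial time. For each $k$, a breadth-first search in the product automaton finds the shortest, and then lexicographically first, word at which they disagree on $k$. The $\prec$-least of the resulting items decides the comparison.

Let $D^{(r)}$ consist of the items of $\bar D$ of round at most $r$. Its residual at $u$ is determined by $\bar D/u$ and $|u|$, and is empty if $|u|>r+d$. After equal nodes are merged, it needs at most $B(r+d+1)+1$ nodes.

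(3b) *One round.* Let $Y$ consist of the explicit items and all children of items in $D^{(r)}$. The explicit items come first in $Y$, and the scan treats the others greedily. So $D^{(r+1)}$ is the greatest consistent subset of $Y$. For paths $u\notin States(D)$ we have $Y/u=D^{(r)}/u^-$. An automaton for $Y$ is therefore obtained by adding $|States(D)|$ nodes.

For a residual $Z$ of $Y$ and $c\subseteq\mathit{Tp}$, let $best(Z,c)$ be the greatest subset of $Z$ whose value includes $c$. By Lemma 4(1), this requirement splits into independent conditions on the root label and on each of the $m$ residuals below it. Hence, using (1):

- the label of $best(Z,c)$ consists of those $k\in Z(\varepsilon)$ for which $\varphi_k$ belongs to every type in $c$;
- its residual at $i$ is the greatest of the sets $best(Z/i,c')$ with $G_i(c')\supseteq c$.

The choice $c'=\mathit{Tp}$ is always available, by Lemma 4(1) applied to $\emptyset$. Working upward from $best(\emptyset,c)=\emptyset$, we create one node for each pair $(Z,c)$. Then $D^{(r+1)}$ is the greatest of the sets $best(Y,\{\tau\})$. We merge equal nodes and discard unreachable ones before the next round.

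(3c) *The infinite theory.* In a minimal automaton with at most $B$ states, every state is reached by a word shorter than $B$, and any two states are distinguished by such a word [18]. The set $D^{(2B)}$ contains all items of $\bar D$ with paths of length at most $2B$. For $|u|,|u'|\le B$, we can thus test whether $\bar D/u=\bar D/u'$ by comparing two of its nodes to depth $B$. A breadth-first search with this test yields the automaton of $\bar D$.

(3d) *Belief worlds.* Assign $\mathit{Tp}$ to every state and iterate the equation of Lemma 4(1). The $h$-th iterate at $\bar D/u$ is $val((\bar D/u)_{<h})$. The iterates decrease, so they stabilize within $BN$ steps. By Lemma 4(3), they stabilize at the true values. Equation (2) then generates $K(D)$. □

### B.4 Proof of Corollary 8

Let $X_1$ and $X_2$ be consistent sets of formulas with no key in common. Form the product of two models for them, with $R_i(x,y)=R_i(x)\times R_i(y)$. The instance of $(x,y)$ follows $x$ on the keys of $X_1$ and $y$ on all other keys. Successor sets are nonempty, so $(x,y)$ agrees with $x$ on all formulas over the keys of $X_1$, and likewise with $y$ for $X_2$. Hence $X_1\cup X_2$ is consistent.

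The scan therefore treats each topic independently. Applying the same argument with $\neg\Box_w\psi$ added shows that topics sharing no key with $\psi$ can be dropped. At most $\beta$ topics remain. With $\psi$ as the query formula we have $s\le\beta^2+\beta$, and Theorem 7 applies. □

### B.5 Proof of Theorem 9

The upper bound follows from Theorem 7. For hardness, recall that 2EXPTIME equals alternating exponential space [7]. Consider an alternating machine on a circular tape of $2^\ell$ cells, with $\ell$ polynomial in the input length. We may assume that all branches halt and that each non-halting configuration has two successors.

(a) *Encoding.* We use tuples with distinct keys as propositional variables. Name the two successors $a=21$ and $b=31$, and let $u_0=231\,a^\ell$. If $x\in\{a,b\}^*$ leads from the initial configuration to $C_x$, call $u_0x$ a *computation path*. The factor $23$ occurs in it only at the start. Hence no computation path is a proper suffix of another.

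The *record* of a tape cell consists of the machine state, the symbol in the cell, and the offset of the cell from the head modulo $2^\ell$. We encode it with one variable per state, one per symbol, and bits $y_1,\dots,y_\ell$.

Given a state $q$, a scanned symbol $c$ and $e\in\{a,b\}$, the next value of each record variable $v$ is a propositional formula $\nu_{q,c,e,v}$ in the current record of the same cell. These formulas have polynomial size. So does a formula $\iota$ whose satisfying assignments are exactly the records of the initial configuration.

We also use variables $o$ and $g$, and a variable $h_c$ for each symbol $c$. All statements have the empty path. The first is

$$\alpha=o\wedge\bigwedge_i\Box_i\neg o\wedge\Box_{u_0}\iota\wedge\bigwedge_{j=1}^{\ell}\Box_{231a^{j-1}}\big(\Diamond_a\Box_{a^{\ell-j}}y_j\wedge\Diamond_a\Box_{a^{\ell-j}}\neg y_j\big).$$

The second statement, $\Phi$, is the conjunction of:

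- $q\wedge[\text{offset}=0]\wedge[\text{symbol}=c]\to h_c$, for all $q,c$;
- $q\wedge\bigwedge_{c'\neq c}\neg h_{c'}\to\big((\nu\to\Box_ev)\wedge(\neg\nu\to\Box_e\neg v)\big)$, with $\nu=\nu_{q,c,e,v}$, for non-halting $q$ and all $c,e,v$;
- $q\to g$, for accepting $q$;
- $q\wedge\Box_ag\wedge\Box_bg\to g$, for universal $q$;
- $q\wedge(\Box_ag\vee\Box_bg)\to g$, for existential $q$.

The remaining statements are the formulas $\neg h_c$.

Let $X$ contain $(\varepsilon,\alpha)$, all items $(w,\Phi)$, and those items $(w,\neg h_c)$ for which no suffix of $w$ is a computation path whose configuration scans $c$. This set is grounded. We show that $\bar D=X$.

(b) *$X$ is consistent.* Take as points the pairs $(w,z)$, where $w$ is a path and $z$ is a bit string. The string $z$ has one bit for each $j\le\ell$ such that $231a^{j-1}2$ is a prefix of $w$. If $wi$ is a path, the $i$-successors of $(w,z)$ are the points $(wi,z')$ with $z'$ extending $z$. The same set serves as the $i$-successors of each of its members.

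Make $o$ true at the root $(\varepsilon,\varepsilon)$. For a computation path $u_0x$, let $(u_0x,z)$ carry the record of cell $z$ in $C_x$, where cells are numbered from the initial head position. At this point, make $h_c$ true for the scanned symbol $c$, and make $g$ true iff $C_x$ leads to acceptance. Everything else is false.

Then $\alpha$ holds at the root. The formula $\Phi$ holds at the points that carry records by construction. It holds elsewhere because each conjunct is guarded by a state variable. The items $(w,\neg h_c)$ of $X$ hold as well.

(c) *The scan produces $X$.* Let $u_0x$ be a computation path. Consider a model of those items of $X$ whose paths are shorter than $u_0x$. We claim that every point reached along $u_0x$ carries a record of $C_x$, and that every record of $C_x$ occurs.

For $x=\varepsilon$, this follows from $\alpha$. For the step to $xe$, note that $X$ contains $(u_0x,\Phi)$. It also contains $(u_0x,\neg h_{c'})$ for every unscanned $c'$, because no proper suffix of $u_0x$ is a computation path. So the update rule for the scanned symbol applies at every point reached along $u_0x$. Each such point has a successor along $e$, which proves the claim.

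Some point therefore carries offset 0. With $(u_0x,\Phi)$, this forces $h_c$ there for the scanned symbol $c$. Thus $(u_0x,\neg h_c)$ is inconsistent with earlier items of $X$. Each $(i,\alpha)$ is inconsistent with $\alpha$.

These are the only items outside $X$ whose parents are in $X$. Since $X$ is consistent, induction along $\prec$ gives $\bar D=X$.

(d) *Conclusion.* If the machine accepts, induction from the halting configurations gives $X\models\Box_{u_0}g$. If it rejects, the model in (b) refutes $\Box_{u_0}g$. This proves (1).

For (2), take a deterministic machine, with equal $a$- and $b$-successors, that marks one cell and counts in binary on the others. It halts after $T\ge2^{2^{\ell-1}}$ steps. For $\psi=\bigwedge_c\neg h_c$, we have $D\models\Box_{u_0a^j}\psi$ iff $j>T$. A correct structure thus has a walk labelled $u_0a^T$ to a state where $\psi$ is not believed. If it had at most $T$ states, a cycle of $a$-steps on this walk could be repeated. This would give a wrong answer for some $j>T$. □

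### B.6 Proof of Theorem 10

We arrange the paths at which $E$ changes in a tree of bounded height. We then fold this tree onto a finite part of itself.

(1) *Live paths.* Let $|u|>d$. Groundedness gives $E/u\subseteq E/u^-$. If these residuals have the same value, then $E[u\leftarrow E/u^-]$ is consistent by Lemma 4(2). It is also grounded and contains $E$. By maximality, $E/u=E/u^-$ in that case.

Call a path $u$ *live* if $|u|\le d$ or $E/u\ne E/u^-$. Two facts follow.

- Prefixes of live paths are live, since $E/u=E/u^-$ implies $E/ui=E/u^-i$.
- A path has at most $d+N$ live suffixes, since each one longer than $d$ strictly enlarges a nonempty value.

Let $ls(u)$ be the longest live suffix of $u$. Then $E/u=E/ls(u)$, and the first fact gives $ls(ui)=ls(ls(u)i)$.

For live $y\neq\varepsilon$, put $\pi(y)=ls(y^-)$, and call $y$ a *child* of $\pi(y)$. The live paths form a tree with root $\varepsilon$ and height less than $d+N$. Put $\delta(y,i)=ls(yi)$ whenever $yi$ is a path. For $y\ne\varepsilon$,

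$$\delta(\pi(y),i)=ls(y^-i)=\begin{cases}\pi(\delta(y,i))&\text{if }yi\text{ is live},\\ \delta(y,i)&\text{otherwise.}\end{cases}\tag{3}$$

(2) *Labels.* For a set $X$ of items, let $O_X(\varepsilon)$ be the family of nonempty subsets of $\mathit{Tp}$. Define

$$O_X(ui)=\{c\mid F(X(u),c_1,\dots,c_m)\in O_X(u)\},$$

where $c_i=c$ and $c_j=val(X/uj)$ for $j\ne i$. By Lemma 4(1),

$$X\cup\{(u,k)\}\text{ is consistent}\iff F\big(X(u)\cup\{k\},(val(X/uj))_j\big)\in O_X(u).\tag{4}$$

The *label* of a live path $y$ consists of its last user, $\min(|y|,d+1)$, $E(y)$, the values $val(E/yj)$ for all $j$, and $O_E(y)$. It determines $val(E/y)$.

The *kind* of $y$ is its label together with the set of kinds of its children. There are finitely many labels and the height is bounded, so there are finitely many kinds.

(3) *Folding.* At every node, choose one child of each kind that occurs among its children. Let $Rep(x)$ be the finite set of nodes reachable from $x$ through chosen children, including $x$.

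Map the subtree of $x$ into $Rep(x)$ as follows. Put $\rho_x(x)=x$. For $y$ below $x$, let $\rho_x(y)$ be the chosen child of $\rho_x(\pi(y))$ that has the kind of $y$. It exists because, inductively, $\rho_x$ preserves kinds.

Let $h(y)$ be the least $h$ with $val((E/y)_{<h})=val(E/y)$. Choose a nondecreasing function $\gamma$ with $\gamma(0)\ge d$ and

$$\gamma(|x|)\ge|y|+h(y)\quad\text{for all live }x\text{ and all }y\in Rep(x).\tag{5}$$

This is possible because there are finitely many paths of each length. Call a node $z\neq\varepsilon$ *overgrown* if $|z|>\gamma(|\pi(z)|)$.

If the branch from the root to $y$, including $y$, has no overgrown node, put $\rho(y)=y$. Otherwise, let $z$ be the first overgrown node on it, let $x=\pi(z)$, and put $\rho(y)=\rho_x(y)$. We call the latter case a *reset of level $|x|$*.

The map $\rho$ preserves labels and satisfies $\pi(\rho(y))=\rho(\pi(y))$ for $y\neq\varepsilon$. By (5), the branch to $\rho(y)$ has no overgrown node. Lengths along that branch are bounded by $0,\gamma(0),\gamma(\gamma(0)),\dots$, so $\rho$ has finite range. For paths, define

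$$\theta(\varepsilon)=\varepsilon,\qquad\theta(ui)=\rho(\delta(\theta(u),i)),\qquad E'(u)=E(\theta(u)).$$

The paths $u$ and $\theta(u)$ end in the same user, so this is well defined. The set $E'$ is regular, and $\theta(u)=u$ for $|u|\le d$.

(4) *Values are preserved.* We show that $val(E'/u)=val(E/\theta(u))$ for every path $u$.

Since $\rho$ preserves values, $val(E/\theta(ui))=val(E/\theta(u)i)$. Induction on $h$ with Lemma 4(1) then gives $val(E/\theta(u))\subseteq val((E'/u)_{<h})$. By Lemma 4(3), $val(E/\theta(u))\subseteq val(E'/u)$.

Call $(u,\tau)$ *bad* if $\tau\in val(E'/u)\setminus val(E/\theta(u))$. Its *rank* is the least $h$ with $\tau\notin val((E/\theta(u))_{<h})$. The rank lies between 1 and $h(\theta(u))$.

Suppose that $(u,\tau)$ is bad of rank $h$. Lemma 4(1) and monotonicity give a user $i$ and a type

$$\sigma\in val(E'/ui)\setminus val\big((E/\theta(u)i)_{<h-1}\big).$$

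Here $ui$ is a path, since otherwise the subtracted set would be $\mathit{Tp}$. The pair $(ui,\sigma)$ is bad. If the step from $\theta(u)$ to $\theta(ui)$ is not a reset, its rank is less than $h$. Iterating, we obtain an infinite sequence of bad pairs, and it must contain infinitely many resets.

Suppose that one of these resets has level $l$ and produces the node $y$. The next reset occurs within $h(y)$ steps. Each application of $\delta$ increases length by at most one. So the next reset acts on a node of length at most $|y|+h(y)$, which is at most $\gamma(l)$ by (5).

If that reset has level $l'$ and overgrown node $z$, then $\gamma(l')<|z|\le\gamma(l)$. Hence $l'<l$. Levels cannot decrease forever, so there is no bad pair.

In particular, $val(E')=val(E)$, and $E'$ is consistent.

(5) *$E'$ is an extension.* Call $u$ *fresh* if $u=\varepsilon$ or $\theta(u)$ is a child of $\theta(u^-)$. We claim:

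- if $u$ is not fresh, then $\theta(u)=\theta(u^-)$;
- if $ui$ is fresh, then $u$ is fresh, $\theta(u)i$ is live, and $\theta(ui)=\rho(\theta(u)i)$.

Paths of length 1 are fresh and satisfy the claim. Now let $u\ne\varepsilon$. If $\theta(u)=\theta(u^-)$, then $\theta(ui)=\theta(u^-i)$. If $u$ is fresh, apply (3) to $y=\theta(u)$ and use $\pi\rho=\rho\pi$. When $yi$ is live, $ui$ is fresh. Otherwise, $\theta(ui)=\theta(u^-i)$. This proves the claim by induction.

By step (4), $val(E'/uj)=val(E/\theta(u)j)$ for all $j$. Since $\rho$ preserves labels, induction along a fresh path $u$ now gives

$$O_{E'}(u)=O_E(\theta(u)),\qquad\min(|u|,d+1)=\min(|\theta(u)|,d+1).$$

For groundedness, note that $E'$ agrees with $E$ on paths of length at most $d$. Let $|u|>d$. If $u$ is not fresh, then $E'(u)=E'(u^-)$. If it is fresh, then $y=\theta(u)$ is longer than $d$, and

$$E'(u)=E(y)\subseteq E(y^-)=E(\pi(y))=E'(u^-).$$

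For maximality, it suffices to consider an item $(u,k)\notin E'$ whose parent is in $E'$. Then $u$ is fresh. With $y=\theta(u)$, the item $(y,k)$ is missing from $E$ although its parent is present. So $E\cup\{(y,k)\}$ is inconsistent. The right-hand side of (4) is the same for $E$ at $y$ as for $E'$ at $u$. Hence $E'\cup\{(u,k)\}$ is inconsistent. □

### B.7 Proof of Theorem 11

(a) *Upper bounds.* Given an automaton for a set $X$ of items, compute the values of its residuals as in B.3(3d). A finite search then finds all triples $(X/u,X/u^-,O_X(u))$ for paths with $|u|>d$. Using (4), and inspecting the shorter paths directly, we can decide whether $X$ is an extension. Its value tells us whether it entails the query.

By Theorem 10, enumerating automata therefore recognizes both credulous consequence and the failure of skeptical consequence.

(b) *Two users.* Paths now alternate between the two users. If a live path has length $l$, its nonempty prefixes of lengths $l,l-2,\dots$ are also live suffixes of it. By B.6(1), $l\le2(d+N)$. Every extension thus has at most $4(d+N)+2$ residuals, and the enumeration in (a) can be bounded. This proves part (1).

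(c) *A problem about advice.* We reduce from the halting of deterministic two-counter machines started with empty counters, which is $\Sigma^0_1$-complete [17].

By inserting idle steps, we may assume that step $r$ tests and changes only counter $r\bmod2$. Represent a counter by its value plus one. A run is then a sequence of positive integers with $n_0=n_1=1$ and $n_{r+2}=n_r+\Delta_r$. The change $\Delta_r\in\{-1,0,1\}$ and the next control state depend on the current control state and on whether $n_r=1$.

Write such sequences as words $ba^{n_0}ba^{n_1}\cdots$. For $j\in\{1,3\}$, let $L_j=(ba^*)^j$. An *advice* is a function $\mu:L_1\cup L_3\to\{0,1\}$. A word $x$ has at most one suffix in $L_j$. Let $\mu_j(x)$ be the value of that suffix, if it exists. With $\min\emptyset=\infty$, put

$$C=\min\{z\mid\mu(ba^z)=1\},\qquad f(l,l')=1+\min\{z\mid\mu(ba^lba^{l'}ba^z)=1\}.$$

A word is *ill-formed* if it begins with $a$, contains $bb$, or contains $ba^C$ with $C$ finite.

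A *monitor* is a deterministic finite automaton that, after reading $x$, moves according to $\mu_1(x)$, $\mu_3(x)$ and the next letter. It counts the first three letters $b$, and ignores any bit that is still undefined.

A monitor can detect ill-formed input. At the end of the block $n_{r+2}$, it can also tell whether $n_{r+2}-f(n_r,n_{r+1})$ is at most $-2$, exactly $-1$, $0$ or $1$, or at least 2. To do so, it remembers, up to a constant, how long ago $\mu_3$ first showed 1 in this block. Hence the following monitors exist, independently of $\mu$.

- $A_\ge$ accepts once it finds the input ill-formed, or finds a completed block with $n_{r+2}\ge f(n_r,n_{r+1})$ and $r$ even.
- $A_\le$ does the same with $\le$.
- $A_{run}$ accepts a word $ba^{n_0}\cdots ba^{n_l}b$ if it is not ill-formed and passes the following check. It must have $n_0=n_1=1$ and $n_{r+2}=f(n_r,n_{r+1})+\Delta_r$ for all $r\le l-2$, and the last control state must be halting. The control states and the $\Delta_r$ are computed from the tests $n_r=1$.

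Call $\mu$ *winning* if $A_{run}$ accepts some word and each of $A_\ge$, $A_\le$ accepts a prefix of every infinite word.

*A winning advice exists iff the machine halts.* Suppose that $\mu$ wins, and let $1\le l,l'<C$. On the word $(ba^lba^{l'})^\omega$, acceptance by $A_\ge$ and by $A_\le$ gives $f(l,l')=l$. So the word accepted by $A_{run}$ is a true halting run.

Conversely, given a halting run, choose $\mu$ so that $C$ is finite and exceeds all numbers in the run, and so that $f(l,l')=l$ for $l\ge1$. Then $A_{run}$ accepts the run. An infinite word with no ill-formed prefix encodes an infinite bounded sequence. Its subsequence $n_0,n_2,\dots$ is neither strictly decreasing nor strictly increasing, so the other two monitors accept.

(d) *The database.* Read $a=21$ and $b=31$ as paths. Give the three monitors disjoint sets of states, and write $\eta$ for their transition function.

We use variables $z_0,\dots,z_3$, a variable $o$, variables $p_{j,e}$ for $j\in\{1,3\}$ and $e\in\{0,1\}$, and a variable $g_q$ for each monitor state $q$. Let $g$ be the conjunction of the $g_q$ for the three initial states.

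All statements have the empty path. They are $z_0$, $o$, the four $p_{j,e}$, and the conjunction $\Phi$ of the following rules and constraints.

- (R1) $z_j\to\Box_bz_{j+1}$ for $0\le j\le2$, and $z_j\to\Box_az_j$ for $1\le j\le3$.
- (R2) $g_q$, for accepting $q$.
- (R3) $p_{1,e}\wedge p_{3,e'}\wedge\Box_ag_{\eta(q,e,e',a)}\wedge\Box_bg_{\eta(q,e,e',b)}\to g_q$, for states $q$ of $A_\ge$ and $A_\le$.
- (R4) $p_{1,e}\wedge p_{3,e'}\wedge\Box_cg_{\eta(q,e,e',c)}\to g_q$, for states $q$ of $A_{run}$ and $c\in\{a,b\}$.
- (C1) $\neg(z_j\wedge p_{j,0}\wedge p_{j,1})$, for $j\in\{1,3\}$.
- (C2) $\neg\Box_iz_0$, for all users $i$.
- (C3) $\neg(z_0\wedge g\wedge\Box_1o)$.

For a set $X$ of items, let $M_X$ be the path model with the least valuation such that:

- the variable $v$ holds at $w$ whenever $(w,v)\in X$;
- (R1)–(R4) hold at $w$ whenever $(w,\Phi)\in X$.

If $v$ holds at $w$ in $M_X$, then $X\models\Box_wv$. This follows by induction on derivations, using the equivalence of $\Box_i\Box_i$ and $\Box_i$. If a constraint of an item $(w,\Phi)\in X$ fails at $w$ in $M_X$, then $X$ entails a contradiction under $\Box_w$ and is inconsistent.

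Hence $X$ is consistent iff $M_X$ satisfies it. In that case, $X\models\Box_wv$ iff $v$ holds at $w$ in $M_X$. In particular, the seven statements are consistent.

(e) *Some extension entails $g$ iff a winning advice exists.* Suppose that an extension $E$ entails $g$. For $x\in L_j$, set $\mu(x)=1$ iff $(x,p_{j,1})\in E$.

Take finite derivations of the three conjuncts of $g$ in $M_E$. They apply (R2)–(R4) on a prefix-closed set $Z\subseteq\{a,b\}^*$. By groundedness, $E$ contains $\Phi$ at every factor of a word in $Z$. By (R1), $z_j$ holds at every such factor that lies in $L_j$.

Suppose that a derivation uses $p_{j,e}$ at $x\in Z$, and that $x$ has a suffix $x'\in L_j$. Then $(x,p_{j,e})\in E$, and so $(x',p_{j,e})\in E$. By (C1) at $x'$, we have $(x',p_{j,1-e})\notin E$. Therefore $e=\mu_j(x)$.

The derivations thus follow the actual runs of the monitors under $\mu$, and their leaves are accepting states. The derivations for $A_\ge$ and $A_\le$ branch on both letters at every inner node. So $\mu$ is winning.

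Conversely, let $\mu$ be winning. Let $X$ be the least grounded set that contains $(x,\Phi)$ and $(x,p_{j,\mu_j(x)})$ for all $x\in\{a,b\}^*$ and $j\in\{1,3\}$. Undefined bits are read as 0.

In $M_X$, the variables $z_0$ and $o$ hold only at the root, which is not a successor of any point. So (C2) and (C3) hold everywhere. The variable $z_j$ holds exactly on $L_j$. If $x'\in L_j$ is a suffix of $x\in\{a,b\}^*$ as a path, it is also one as a word over $\{a,b\}$, and then $\mu_j(x)=\mu(x')$. So only $p_{j,\mu(x')}$ holds at $x'$, and (C1) holds.

Thus $X$ is consistent. By König's lemma, $A_\ge$ and $A_\le$ accept within a bounded number of steps on all infinite words. Rules (R2)–(R4) therefore derive $g$ at the root. Any extension containing $X$ entails $g$.

(f) *Skeptical consequence.* Let $E$ be an extension. By (C2) and groundedness, $z_0$ holds only at the root of $M_E$. No rule uses $o$. So $E\cup\{(1,o)\}$ is consistent iff (C3) still holds at the root, that is, iff $E\not\models g$. By maximality and (d),

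$$E\models\Box_1o\iff(1,o)\in E\iff E\not\models g.$$

Hence $g$ is a credulous consequence iff the machine halts, and $\Box_1o$ is a skeptical consequence iff it does not. Together with (a), this proves part (2). □
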